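# Optimal convergence exponents for the estimation of a covariance operator for associated samples with polynomially decreasing covariances

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a strictly stationary associated sequence with bounded density and $\mathrm{Cov}(X_1,X_n)\le a_0n^{-a}$. We study the estimation, in the uniform norm, of the limit covariance function of its empirical process. For every known $a>2$ we construct an estimator that converges almost surely and in mean at the rate $n^{-\gamma}$, up to a power of $\log n$, where $\gamma=\min\{\frac{a-2}{2},\frac{a-1}{2a-1}\}$. This exponent, which changes form at $a=(7+\sqrt{17})/4$, is minimax optimal. For $a\le2$ no estimator is consistent uniformly over the model. For $a>3$ we also show that the best worst-case exponent of the histogram estimator with a nonrandom number of lags is $\frac{a-2}{2a-2}$. The logarithmic factors are not determined.

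**Keywords:** association, empirical process, histogram estimator, Haar expansion, minimax rate.

**AMS Subject Classification:** 62G20, 62G05, 62G30.

## 1. Introduction, assumptions and definitions

Following Esary, Proschan and Walkup [4], random variables are called associated when any two bounded, coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance. Take a strictly stationary associated sequence $X_n$, extended to $n\in\mathbb Z$, with distribution function $F$ and empirical distribution function $\widehat F_n$. The limit covariance of the empirical process $\sqrt n(\widehat F_n-F)$ is

$$\Gamma(s,t)=\sum_{k\in\mathbb Z}\varphi_k(s,t),\qquad \varphi_k(s,t)=\mathrm{Cov}\big(1_{\{X_0\le s\}},1_{\{X_k\le t\}}\big).\tag{1}$$

When this process has a Gaussian limit (see Shao and Yu [12], Oliveira and Suquet [10], Louhichi [7] and Demichev [3]), $\Gamma$ determines the asymptotic laws of the usual goodness of fit statistics. We estimate it under the following assumptions.

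**(S)** The sequence is strictly stationary and associated, and $X_1$ has a density bounded by $B$.

**(P)** $\mathrm{Cov}(X_1,X_n)\le a_0n^{-a}$ for all $n\ge1$.

Let $\mathcal P$ be the class of these sequences, for fixed $a,a_0,B$. We suppose $12a_0B^2\ge1$, as otherwise $\mathcal P$ is empty. Write $\|\cdot\|$ for the uniform norm and $\Gamma_m=\sum_{|k|\le m}\varphi_k$.

Henriques and Oliveira [5, 6] studied the histogram estimator

$$\widehat\Gamma_n=\sum_{|k|\le a_n}\widehat\varphi_{k,n},\qquad \widehat\varphi_{k,n}(s,t)=\frac1{n-k}\sum_{i=1}^{n-k}1_{\{X_i\le s,\,X_{i+k}\le t\}}-\widehat F_n(s)\widehat F_n(t),\tag{2}$$

where $k\ge0$ and $\widehat\varphi_{-k,n}(s,t)=\widehat\varphi_{k,n}(t,s)$. For $a>3$, Theorem 4.3 of [6] gives almost sure convergence with any exponent below

$$\frac12-\frac{21a-18}{2a(2a+9)}=\frac{(a-3)^2}{a(2a+9)}.$$

We know of no better published rate under (S) and (P).

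Our main result is that, for every $a>2$, the optimal exponent is

$$\gamma=\min\Big\{\frac{a-2}2,\ \frac{a-1}{2a-1}\Big\}.\tag{3}$$

It is attained, up to logarithms, by an estimator that uses $a$ but not $F$, $a_0$ or $B$ (Theorem 4.2). No estimator does better uniformly over $\mathcal P$ (Theorem 5.1). The second exponent in (3) is of the kind familiar from spectral density estimation. The first, which is the smaller one for $a<(7+\sqrt{17})/4\approx2.78$, comes from dependence that affects only a short interval of values but outlasts the sample.

For $a>3$ we also find the exact worst-case exponent of (2) with the best nonrandom $a_n$, namely $\frac{a-2}{2a-2}$ (Theorems 4.3 and 5.2). At $a=4$, for instance, the exponent $1/68$ of [6] becomes $1/3$ for the same estimator and $3/7$ for the new one. Geometric decay implies (P) for every $a$, and we do not treat it separately.

The new estimator uses more lags for the finer details of $\Gamma$. Put

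$$\widetilde\varphi_{k,n}(s,t)=\frac1{n-k}\sum_{i=1}^{n-k}\big(1_{\{X_i\le s\}}-\widehat F_n(s)\big)\big(1_{\{X_{i+k}\le t\}}-\widehat F_n(t)\big),\qquad \widetilde\Gamma_{n,m}=\sum_{|k|\le m}\widetilde\varphi_{k,n},$$

with the same convention for negative lags. Let $\Pi_j$ replace a function by its averages over the dyadic intervals of length $2^{-j}$. Set $D_0=\Pi_0$, $D_j=\Pi_j-\Pi_{j-1}$ for $j\ge1$, and $w_j=\min(1,2^{1-j})$. Let $D_{jj'}$ act as $D_j$ in $s$ and as $D_{j'}$ in $t$.

For $n\ge9$, let $N$ be the power of two with $N/2<n\le N$, and let $J$ be the last $j$ with $w_j\ge N^{-(1+\gamma)/2}$. Define

$$m_N(x)=\min\big\{N/4,\ \lceil(N^\gamma/x)^{1/(a-1)}\rceil\big\},\qquad \Gamma_n^*=\sum_{j,j'=0}^JD_{jj'}\widetilde\Gamma_{n,\,m_N(w_jw_{j'})}.\tag{4}$$

Section 2 collects inequalities for partial sums, and Section 3 treats sums of their products. The convergence rates are proved in Section 4 and their optimality in Section 5.

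## 2. Auxiliary results

In Sections 2–4, (S) and (P) hold with $a>2$ and, without loss of generality, $B\ge1$. Fix $\beta\in(2,3)$ with $\beta\le a$, and a power of two $N\ge16$. Constants $C$ depend only on $a,a_0,B,\beta$, and $x\lesssim y$ means $x\le C(\log N)^Cy$. Put

$$r=30\log_2N,\qquad R=11r,\qquad K=\big\lceil(2(2R)^6)^{1/(3-\beta)}\big\rceil,\qquad\lambda=16BK^4.$$

All four numbers are $\lesssim1$. The $R$-th largest of $Y_1,\dots,Y_K$ is written $Y_{(R)}$.

Let $\rho\ge0$ be bounded and integrable. A function has *slope* $\rho$ if moving one argument from $x$ to $x'>x$ changes its value by at most $\int_x^{x'}\rho$. If $Y$ and $Y'$ are functions of $(X_i)_{i\in I}$ and $(X_i)_{i\in I'}$ with slopes $\rho$ and $\rho'$, then

$$|\mathrm{Cov}(Y,Y')|\le\sum_{i\in I,\,i'\in I'}\iint\rho(s)\rho'(t)\varphi_{i'-i}(s,t)\,ds\,dt.\tag{5}$$

This is Newman's inequality [8] (see also [1]). It follows by applying association to the nondecreasing functions $\sum_{i\in I}\int_{-\infty}^{X_i}\rho\pm Y$ and their primed analogues.

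We have $\varphi_k\ge0$ and, by Hoeffding's formula, $\iint\varphi_k=\mathrm{Cov}(X_0,X_k)$. Put $\omega_k(\rho)=\sum_{l>k}\iint\rho(s)\rho(t)\varphi_l(s,t)\,ds\,dt$. For $k\ge1$ and a countable family of slopes, the Cauchy–Schwarz inequality gives

$$\sum_\tau\omega_k(\rho_\tau)\le a_0\Lambda^2k^{1-\beta}\qquad\text{whenever }\sum_\tau\rho_\tau^2\le\Lambda^2.\tag{6}$$

Let $I_1,I_2,\dots$ be consecutive integer intervals of length $k$, let $h\in\mathbb Z$, and put $I_g^h=I_g\cup(I_g+h)$. Call $g,g'$ *neighbours* if $\mathrm{dist}(I_g^h,I_{g'}^h)\le k$. An index has at most $3+4+4=11$ neighbours, itself included, and an integer lies in at most two of the sets $I_g^h$. If each $Y_g$ is a function of $(X_i)_{i\in I_g^h}$ with slope $\rho$, then (5) yields

$$\mathrm{Var}\sum_{g=1}^pY_g\le11\sum_{g=1}^p\mathrm{Var}\,Y_g+8pk\,\omega_k(\rho).\tag{7}$$

The first lemma is not claimed as new: optimal bounds of this kind are the subject of Demichev [2]. We include a proof of the version we need.

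**Lemma 2.1.** *For $k\ge1$, $\|\varphi_k\|\le Ck^{-a/2}\log(2k)$. Hence (1) converges uniformly and $\Gamma$ is continuous.*

**Proof:** Let $p_j$ fall linearly from 1 to 0 on $[s-2^{-j},s]$, and let $q_j$ do so on $[t,t+2^{-j}]$, both being constant on either side. The functions $d_0=p_0$ and $d_j=p_j-p_{j-1}$ are nonnegative and $2^j$-Lipschitz, with $\mathrm Ed_j(X_0)\le C2^{-j}$. Fix an integer $i\ge0$. Since $q_{i-j}\ge1_{(-\infty,t]}$, for $j\le i$ we get

$$\mathrm{Cov}(d_j(X_0),1_{\{X_k\le t\}})\le\mathrm{Cov}(d_j(X_0),q_{i-j}(X_k))+C2^{-j}2^{j-i}\le a_02^ik^{-a}+C2^{-i}.$$

Sum over $j\le i$, use $\mathrm E|1_{\{X_0\le s\}}-p_i(X_0)|\le C2^{-i}$, and take $2^i$ of order $k^{a/2}$. ∎

The next two lemmas separate the effect of many moderate terms from that of one large term, in the spirit of the Hoffmann-Jørgensen and Fuk–Nagaev inequalities. The index $\tau$ ranges over a countable set.

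**Lemma 2.2.** *For $g\le K$, let $Y_g(\tau)\ge0$ be a function of $(X_i)_{i\in I_g^h}$ with slope $\rho_\tau$, where $\sum_\tau\rho_\tau^2\le\Lambda^2$. Suppose that the probabilities $\mathrm P(Y_g(\tau)>z/2)$ are at most $1/(2K)$ and have sum $\lesssim N^{10}$. Then*

$$\sum_\tau\mathrm P(Y_{(R)}(\tau)>z)\lesssim k^{2-\beta}\Lambda^2z^{-2}+N^{-20}.$$

**Proof:** Fix $\tau$ and put $\chi_g=\min\{1,(2Y_g/z-1)_+\}$. Let $\psi_i$ be the largest product of $i$ of the $\chi_g$ with pairwise non-neighbouring indices, an empty maximum being 0. Define $\psi_i^g$ in the same way, excluding the neighbours of $g$. The factors of each product involve disjoint sets of variables, so all these functions have slope $2\rho_\tau/z$. From $\psi_{i+1}\le\sum_g\chi_g\psi_i^g$ and (5),

$$\mathrm E\psi_{i+1}\le\tfrac12\mathrm E\psi_i+16Kk\,\omega_k(\rho_\tau)z^{-2}.$$

Thus $\mathrm E\psi_r\le2^{1-r}\sum_g\mathrm E\chi_g+32Kk\,\omega_k(\rho_\tau)z^{-2}$. Any $11r$ indices contain $r$ pairwise non-neighbouring ones, so $Y_{(R)}>z$ implies $\psi_r=1$. Sum over $\tau$ and use (6). ∎

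Given $m$, call $B_l=((l-1)m,lm]\cap\mathbb Z$ a *block*, and call a finite union of consecutive blocks a *run*.

**Lemma 2.3.** *Let $m\le k_*\le N$ and $y>0$. For random variables $\eta_l(\tau)$ put $S_I=\sum_{B_l\subset I}\eta_l$. Let $Q(E_\tau)$ denote either $\sum_\tau\mathrm P(E_\tau)$ throughout or $\mathrm P(\bigcup_\tau E_\tau)$ throughout. Suppose that, whenever*

$$k=mK^j\le k_*\ \ (j\ge0),\qquad \frac{y}{2K^2}\sqrt{k/k_*}\le z\le y,\tag{8}$$

*the number $\varepsilon(k/k_*)^{4-\beta}(y/z)^6$ bounds*

(i) *$Q(|S_{I_g}|>z$ for at least $R$ values of $g)$, for any $K$ consecutive runs $I_g$ of length $k$;*

(ii) *$Q(|\eta_l|>z)$ for every $l$, if $k=m$.*

*Then $Q\big(\max_{p\le k_*/m}|\sum_{l=1}^p\eta_l|>y\big)\lesssim\varepsilon$.*

**Proof:** Let $d$ be the least integer with $mK^d>k_*$. Repeated division of $[1,mK^d]$ into $K$ equal parts gives a tree of depth $d$ whose leaves are blocks. Put $z_j=y(2R)^{-j}/K$.

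Suppose that every leaf has $|S|\le z_d$, and that every node of depth $j<d$ has fewer than $R$ children with $|S|>z_j/(2K)$. By upward induction, nodes of depth $j$ have $|S|\le Rz_{j+1}+z_j/2=z_j$. Each partial sum in question is made of fewer than $K$ nodes of each depth $j\ge1$, so its modulus is at most $K\sum_{j\ge1}z_j\le y$.

Children of a node of depth $j$ have length $k\le k_*K^{-j}$. As $K\ge(2R)^2$, all the thresholds used satisfy (8). The excluded events therefore have total $Q$-value

$$\lesssim\varepsilon\sum_{j\ge0}K^jK^{-j(4-\beta)}(2R)^{6j}\le2\varepsilon.\qquad∎$$

We now describe the Haar coefficients. Fix a *level* $j$, with *width* $w=w_j$, and let $W$ range over the dyadic intervals of length $w$. For $j\ge1$ put $f_W(x)=\mathrm{dist}(x,W^c)/w$. For $j=0$ put $f_W(x)=\int_W1_{\{x\le t\}}dt$ if $\inf W\le\mathrm EX_1$, and one minus this integral otherwise.

For $t\in W$, the function $D_j1_{\{x\le\cdot\}}$ takes at $t$ the value $\pm f_W(x)$ plus a constant, with sign and constant independent of $x$. Moreover $f_W$ has slope $1_W/w$, and

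$$0\le f_W\le1,\qquad\mathrm Ef_W(X_1)\le Bw,\qquad\sum_W\mathrm Ef_W(X_1)\le C.$$

At level 0 the last bound follows from $\sum_Wf_W(x)\le|x-\mathrm EX_1|+3$. Define

$$T_I(W)=\sum_{i\in I}f_W(X_i),\qquad Z_I(W)=T_I(W)-\mathrm ET_I(W),$$

written $T_k,Z_k$ when $I=[1,k]$. Finally put $\ell=w^{-4/\beta}$ and $v=w^{1-2/\beta}$, so that $v^2=\ell w^2=\ell^{1-\beta}w^{-2}$.

**Lemma 2.4.** *If $k_*\le N$ and $y\ge\lambda k_*w$, then $\sum_W\mathrm P(T_{k_*}(W)>y)\lesssim k_*^{4-\beta}y^{-4}$. This also holds with $1_W$ in place of $f_W$.*

**Proof:** For $y<1$ use Markov's inequality. For $y\ge k_*$ the sum vanishes, which settles level 0. At other levels $f_W\le1_W$, so it suffices to treat $1_W$ and $1\le y<k_*$. We apply Lemma 2.3 with $m=1$ and $Q=\sum\mathrm P$, bounding (i) and (ii) by $\lesssim k^{4-\beta}z^{-4}$. The quantity (ii) is at most $1_{\{z<1\}}$.

For (i), let $u$ be the largest integer power of two not exceeding $z/(8BK^2k)$. By (8), $u\ge w$. For dyadic $U$ of length $u$ put

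$$Y_g(U)=\sum_{i\in I_g}\big(1-\mathrm{dist}(X_i,U)/u\big)_+.$$

Then $\mathrm EY_g(U)\le z/(4K^2)$ and $\sum_U\mathrm EY_g(U)\le3k$. Also $N^{-1/2}\lesssim z\le N$. So Lemma 2.2 applies at each threshold $iz/K$, $i\ge1$, with $\Lambda^2=3u^{-2}$.

Suppose that the event in (i) occurs for at least $i$ intervals $W\subset U$. Remove the $R-1$ indices with largest $Y_g(U)$. Each of these $W$ still has an index with $T_{I_g}(W)>z$, so the remaining $Y_g(U)$ add up to more than $iz$. Thus $Y_{(R)}(U)>iz/K$. Consequently (i) is at most

$$\sum_{1\le i\le Kk/z}\ \sum_U\mathrm P\big(Y_{(R)}(U)>iz/K\big)\lesssim\frac{k^{2-\beta}}{u^2z^2}+N^{-18}\lesssim\frac{k^{4-\beta}}{z^4}.\qquad∎$$

Integration gives, for $k\le N$ and $y\ge\lambda kw$,

$$\sum_W\mathrm E\big[T_k(W)^2;\,T_k(W)>y\big]\lesssim k^{4-\beta}y^{-2}.\tag{9}$$

Since $\mathrm E[T_k^2;T_k\le y]\le Bkwy$, the choice $y=\lambda\ell w$ yields

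$$\mathrm ET_k(W)^2\lesssim kv^2\qquad\text{for }k\le\min(\ell,N).\tag{10}$$

Define

$$\sigma_W^2=\max_{k\le N}\frac{\mathrm EZ_k(W)^2}{k},\qquad G_m=\lambda\sqrt m\,\sup_W\sigma_W,\qquad M_m=\sup_W\max_I|Z_I(W)|,$$

the last maximum being over intervals $I\subset[1,N]$ of length at most $m$.

**Lemma 2.5.** *Let $m\le N$ and $\sigma,y>0$.*

a) *$\#\{W:\sigma_W>\sigma\}\lesssim(v/\sigma)^{2\beta}$. In particular $\sigma_W\lesssim v$ and $G_m\lesssim\sqrt m\,v$.*

b) *Summing over those $W$ with $\lambda\sqrt m\,\sigma_W\le y$,*

$$\sum_W\mathrm P\Big(\max_{k\le m}|Z_k(W)|>y\Big)\lesssim m^{4-\beta}y^{-4}.$$

c) *$(\mathrm EM_m^2)^{1/2}\lesssim\sqrt m\,v+N^{1-\beta/4}$.*

**Proof:** a) By (5), $\sum_W\sigma_W^2\le Cw^{-2}$. As $(v/\sigma)^{2\beta}=w^{-4}(w/\sigma)^{2\beta}$, this suffices when $\sigma^2<\lambda w^2$.

Otherwise let $q$ be the largest power of two not exceeding $\sigma^2/(\lambda w^2)$. Discard $W$ if $\omega_q(1_W/w)>\sigma^2$, or if $\mathrm E[T_k^2;T_k>\sigma^2/w]>k\sigma^2$ for some power of two $k\le\min(q,N)$. By (6) and (9), the number discarded is

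$$\lesssim q^{1-\beta}(w\sigma)^{-2}+q^{3-\beta}w^2\sigma^{-6}\lesssim(v/\sigma)^{2\beta}.$$

For the other $W$ we have $\mathrm ET_k^2\le Ck\sigma^2$, first for these $k$ and then, by monotonicity, for all $k\le\min(q,N)$. Using (7) with intervals of length $q$ for longer sums, we obtain $\sigma_W\le C\sigma$. Rescaling $\sigma$ proves the count. The last assertions follow by making the count less than one.

b) As before we may assume $1\le y<m$. Use Lemma 2.3 with blocks of length one and $k_*=m$. The quantity (ii) is at most $Cz^{-1}1_{\{z<1\}}$. If $z\ge\lambda kw$, then $|Z_{I_g}|>z$ implies $T_{I_g}>z$, and Lemma 2.4 bounds (i) by $\lesssim k^{4-\beta}z^{-4}$.

If $z<\lambda kw$, Lemma 2.2 with $\Lambda=1/w<\lambda k/z$ gives the same bound. Its hypotheses hold because the probabilities $\mathrm P(|Z_k(W)|>z/2)$ are at most $4k\sigma_W^2z^{-2}\le16K^4\lambda^{-2}$, and their sum is at most $Ck/z$.

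c) Cover $[1,N]$ by blocks of length $m$. Each interval in the definition of $M_m$ meets at most two blocks. By b), $\mathrm P(M_m>3y)\lesssim N^{4-\beta}y^{-4}$ for $y\ge G_m$. Integrate. ∎

## 3. Uniform bounds for the Haar coefficients of $\widetilde\Gamma_{n,m}$

Fix two levels $j,j'$ with widths $w,w'\ge N^{-\beta/4}$. Primes refer to the second level. The restriction on the widths means that

$$N^{1-\beta/4}\le\sqrt N\min(v,v').\tag{11}$$

The next lemma is the main step. A union bound over all pairs $(W,W')$ would lose a power of $N$, so the proof uses one only for pairs in which both factors have a substantial probability of being large.

**Lemma 3.1.** *Let $m\le N$, $h\in\mathbb Z$ and $L\subset\{1,\dots,\lfloor N/m\rfloor\}$. Put $\xi_l=Z_{B_l}(W)Z_{B_l+h}(W')$. Then*

$$\mathrm E\sup_{W,W'}\max_p\Big|\sum_{l\in L,\,l\le p}(\xi_l-\mathrm E\xi_l)\Big|\lesssim y_0:=\sqrt{Nm}\,vv'+N^{2-\beta/2}.$$

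**Proof:** Write $x=\sum_{A\in2^{\mathbb Z}}\kappa_A(x)$, where $\kappa_A(x)=\mathrm{sgn}(x)\min\{(|x|-A)_+,A\}$, and expand both factors. Terms with $A\ge N$ vanish, and those with $A<N^{-2}$ contribute a bounded amount in total. It is therefore enough to fix $A,A'\in[N^{-2},N]$ and to replace $\xi_l$ by $\zeta_l\zeta_l'$, where

$$\zeta_l=\kappa_A(Z_{B_l}(W)),\qquad\zeta'_l=\kappa_{A'}(Z_{B_l+h}(W')).$$

For a run $I$ put $S_I=\sum_{l\in L,\,B_l\subset I}\zeta_l\zeta_l'$, $\bar S_I=S_I-\mathrm ES_I$ and $Y_I(W)=\sum_{B_l\subset I}|\zeta_l|$. Then $S_I$ has slope $A'1_W/w+A1_{W'}/w'$, and

$$|S_I|\le A'Y_I(W)\le A'\big(T_I(W)+\mathrm ET_I(W)\big).\tag{12}$$

Write $G=G_m$ and $G'=G'_m$. By Lemma 2.5 b),

$$\sum_{W'}\mathrm P(\zeta'_l\ne0)\lesssim m^{4-\beta}A'^{-4}\qquad\text{if }A'>G'.\tag{13}$$

By stationarity, every estimate has a counterpart with the two factors exchanged.

*Step 1: the variance.* We show that runs with $|I|\le N$ satisfy

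$$\mathrm{Var}\,S_I/|I|\lesssim mv^2v'^2+N^{3-\beta}\le y_0^2/N.\tag{14}$$

In this step we may assume $A/w'\le A'/w$. For real $q\ge m$, let $V(q)$ be the largest value of $\mathrm ES_{I'}^2/|I'|$ over runs with $|I'|\le\min(q,N)$. Applying (6) and (7) with intervals of length $m\lfloor q/m\rfloor$ gives

$$\mathrm{Var}\,S_I/|I|\le CV(q)+Cq^{1-\beta}(A'/w)^21_{\{q<N\}}.\tag{15}$$

Suppose $A'\le G'$ and take $q=\max(m,\ell)$. The last term of (15) is at most $CG'^2v^2$. If $q=m$, then $V(q)\le G'^2\sigma_W^2$. If $q=\ell$, then $V(q)\lesssim G'^2v^2$ by (10) and (12). In both cases (14) follows.

Suppose $A'>G'$ and take $q=\max(m,A'/w)$. The last term of (15) is at most $CN^{3-\beta}$. There are three cases for $V(q)$.

- If $q=m$ and $A\le G$, then $V(q)\le G^2\sigma_{W'}^2\lesssim mv^2v'^2$.
- If $q=m$ and $A>G$, then $V(q)\le(\mathrm E\zeta_1^4\,\mathrm E\zeta_1'^4)^{1/2}/m\lesssim m^{3-\beta}$, by (13) and its counterpart.
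- If $q=A'/w$, a run $I'$ of length $k\le\min(q,N)$ has $\mathrm ET_{I'}\le\lambda kw\le\lambda A'$. By (12), (13) and (9),

$$\mathrm ES_{I'}^2\le4\lambda^2A'^4\,\frac km\,\mathrm P(\zeta_1'\neq0)+4A'^2\,\mathrm E[T_k^2;T_k>\lambda A']\lesssim kN^{3-\beta}.$$

This proves (14).

*Step 2: reduction to Lemma 2.3.* Let $y=u\lambda_1y_0$ with $u\ge1$. By (14) and Lemma 2.5 a), we can choose $1\le\lambda_1\lesssim1$ so that, for $m\le k\le N$, $z\ge y\sqrt{k/N}/(2K^2)$ and $|I|\le k$,

$$\mathrm{Var}\,S_I\le z^2/(8K),\qquad GG'\le z/2.\tag{16}$$

As $\mathrm{Var}\,S_I\ge\mathrm P(S_I=0)(\mathrm ES_I)^2$, it follows that

$$|\mathrm ES_I|\le z/2\qquad\text{if }\mathrm P(S_I=0)\ge1/2.\tag{17}$$

The lemma will follow by integration from

$$\mathrm P\Big(\sup_{W,W'}\max_{p\le N/m}|\bar S_{[1,pm]}|>y\Big)\lesssim u^{-2}.\tag{18}$$

Since $|\bar S_I|\le2N^2$, we may assume $u\le2N^2$.

If $A'>\max(G',\sqrt y)$, then by (13) the probability that $\zeta'_l\neq0$ for some $W'$ and $l\in L$ is $\lesssim N^{4-\beta}y^{-2}\le u^{-2}$. When this probability exceeds $1/2$, (18) is trivial. Otherwise (18) follows from (17) with $z=y$.

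So we may assume $A'\le\max(G',\sqrt y)$, and likewise $A\le\max(G,\sqrt y)$. By (11), this gives $N^{4-\beta}(\max(A,A')/y)^4\lesssim u^{-2}$. Let $k,z$ satisfy (8) with $k_*=N$, and put

$$\delta=u^{-2}(k/N)^{4-\beta}(y/z)^6\ge N^{-6}/4.$$

Then

$$k^{4-\beta}\big(\max(A,A')/z\big)^4\lesssim\delta.\tag{19}$$

It remains to bound (i) and (ii) of Lemma 2.3 by $\lesssim\delta$, for the sums $\bar S_I$ and $Q=\mathrm P(\bigcup_{W,W'}\cdot\,)$.

*Step 3: single blocks.* Let $k=m$. We have $|\mathrm E\zeta_l\zeta_l'|\le GG'\le z/2$. So the event in (ii) requires $\zeta_l\zeta'_l\neq0$ and $AA'>z/2\ge GG'$. Then $A>G$ or $A'>G'$, say the latter. By (13) and (19), the probability is

$$\lesssim m^{4-\beta}A'^{-4}\le m^{4-\beta}(2A/z)^4\lesssim\delta.$$

*Step 4: consecutive runs.* Suppose first that $z\ge4\lambda kwA'$. By (12), $|\bar S_{I_g}|>z$ implies $T_{I_g}(W)>z/(4A')\ge\lambda kw$. Lemma 2.4 and (19) then bound (i) as required.

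We may thus assume $z<4\lambda kwA'$ and, symmetrically, $z<4\lambda kw'A$. In particular,

$$\Delta:=\frac{k^{2-\beta}A'^2}{w^2z^2}\lesssim k^{4-\beta}(A'/z)^4\lesssim\delta.\tag{20}$$

Call $W$ *active* if $\mathrm P(Y_{[1,k]}(W)\ne0)>1/(2K)$, and define active $W'$ similarly. Let $\nu,\nu'$ be the numbers of active intervals. Markov's inequality gives $\sum_W\mathrm P(Y_{[1,k]}(W)\ne0)\le Ck/A\le CN^3$, and likewise for $W'$, so $\nu\nu'\lesssim N^6$. This verifies the summability hypothesis in both uses of Lemma 2.2 below.

If $W$ is inactive, (17) and (12) show that $|\bar S_{I_g}|>z$ implies $A'Y_{I_g}(W)>z/2$, an event that does not involve $W'$. Apply Lemma 2.2 to $A'Y_{I_g}(W)$, indexed by the inactive $W$, with $\Lambda=A'/w$. All pairs with $W$ inactive together contribute $\lesssim\Delta+N^{-20}\lesssim\delta$. The same holds for pairs with $W'$ inactive.

For the active pairs, (16) and Chebyshev's inequality allow us to apply Lemma 2.2 to $|\bar S_{I_g}|$, with

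$$\Lambda^2=2\nu'(A'/w)^2+2\nu(A/w')^2.$$

By symmetry it is enough to prove $\nu'\Delta\lesssim\delta$. Parts a) and b) of Lemma 2.5 give

$$\nu'\lesssim(\sqrt m\,v'/A')^{2\beta}+k^{4-\beta}A'^{-4}.$$

As $z\lesssim kwA'$, we also have

$$\Delta=k^{-\beta}w^{-4}(kwA'/z)^2\lesssim k^{-\beta}w^{-4}(kwA'/z)^{2\beta}=(\sqrt k\,vA'/z)^{2\beta}.$$

Use this bound with the first term for $\nu'$, and (20) with the second. The result is

$$\nu'\Delta\lesssim\Big(\frac{\sqrt{km}\,vv'}z\Big)^{2\beta}+\Big(\frac{k^{4-\beta}}{z^2}\Big)^2\le\Big(\frac kN\Big)^\beta\Big(\frac y{uz}\Big)^{2\beta}+\Big(\frac kN\Big)^{8-2\beta}\Big(\frac y{uz}\Big)^4\le2\delta,$$

because $2<\beta<3$. This proves (18). ∎

From now on, $\max_n$ is taken over $N/2<n\le N$.

**Lemma 3.2.** *For $1\le m\le N/4$,*

$$\mathrm E\max_n\|D_{jj'}(\widetilde\Gamma_{n,m}-\Gamma_m)\|\lesssim vv'\sqrt{m/N}+N^{1-\beta/2}.$$

**Proof:** By symmetry consider only lags $k\ge0$. Put $x_i=Z_{\{i\}}(W)$, $x_i'=Z_{\{i\}}(W')$ and

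$$U_{k,n}=\sum_{i=1}^{n-k}(x_ix'_{i+k}-\mathrm Ex_ix'_{i+k}).$$

At a point of $W\times W'$, up to a sign independent of $k$, $D_{jj'}(\widetilde\varphi_{k,n}-\varphi_k)$ equals $U_{k,n}/(n-k)$ plus a centring error bounded by $CM_NM_N'/N^2$. By Lemma 2.5 c) and (11), these errors contribute $\lesssim vv'm/N$ in total.

Lemma 3.1 with blocks of length one handles $U_{0,n}$. For the other lags put $P_{p,n}=\sum_{k=1}^pU_{k,n}$. Summation by parts gives

$$\Big|\sum_{k=1}^m\frac{U_{k,n}}{n-k}\Big|\le\frac CN|P_{m,n}|+\frac C{N^2}\sum_{p<m}|P_{p,n}|.$$

It therefore suffices to show $\mathrm E\max_n\sup_{W,W'}|P_{p,n}|\lesssim y_0$ for each $p\le m$.

Partition the band $\{(i,i'):i\ge1,\ 1\le i'-i\le p\}$ into maximal dyadic squares. A square of side $q$ has the form $B_l\times B_{l+d}$, with blocks of length $q$. It lies in the band exactly when $d\ge1$ and $(d+1)q-1\le p$, which forces $q\le p$. It is not maximal if $d\ge2$ and $(d+3)q-1\le p$. Thus at most three values of $d$ occur for each $q$. Given $q$ and $d$, maximality depends only on the parity of $l$.

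For each of these $O(\log N)$ pairs $(q,d)$, the squares contained in $\{i'\le n\}$ give a partial sum of the form in Lemma 3.1, with $h=dq$. At most one further square meets $\{i'\le n\}$. It contributes at most $M_qM'_q+\mathrm EM_qM'_q$, whose expectation is $\lesssim y_0$ by Lemma 2.5 c) and (11). ∎

## 4. Uniform strong convergence rates for $\Gamma_n^*$ and $\widehat\Gamma_n$

For any two levels, (5) bounds the truncation error of a coefficient:

$$\|D_{jj'}(\Gamma-\Gamma_m)\|\le Cm^{1-a}/(w_jw_{j'}).\tag{21}$$

The next lemma balances this against Lemma 3.2. The two exponents in (3) come from the two ends of the range of $x$.

**Lemma 4.1.** *Let $\beta=2+2\gamma$, $(2N)^{-\beta/2}\le x\le1$ and $m=m_N(x)$. Then*

$$m^{1-a}/x+x^{1-2/\beta}\sqrt{m/N}\le CN^{-\gamma}.$$

**Proof:** The first term is at most $N^{-\gamma}$ unless $m=N/4$. In that case it is at most $CN^{2-a+\gamma}\le CN^{-\gamma}$.

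The second term is at most $Cx^{1-2/\beta}(N^\gamma/x)^{1/(2a-2)}N^{-1/2}$, which is monotone in $x$. At the two endpoints the exponents of $N$ are

$$\frac\gamma{2a-2}-\frac12\qquad\text{and}\qquad-\gamma+\frac{1+2\gamma}{2a-2}-\frac12.$$

They are at most $-\gamma$ because $\gamma\le\frac{a-1}{2a-1}$ and $\gamma\le\frac{a-2}2$, respectively. ∎

**Theorem 4.2.** *Suppose* (S) *and* (P) *hold with $a>2$, and define $\gamma$ and $\Gamma_n^*$ by (3) and (4). There is $C=C(a,a_0,B)$ such that*

a) *$\mathrm E\|\Gamma_n^*-\Gamma\|\le C(\log n)^Cn^{-\gamma}$ for all $n\ge9$;*

b) *$\|\Gamma_n^*-\Gamma\|=O\big((\log n)^Cn^{-\gamma}\big)$ a.s.*

**Proof:** Take $\beta=2+2\gamma$, so that $2<\beta<3$ and $\beta\le a$. The levels $j\le J$ are exactly those of width at least $N^{-\beta/4}$. Lemma 3.2, (21) and Lemma 4.1 give

$$\mathrm E\max_n\Big\|\Gamma_n^*-\sum_{j,j'\le J}D_{jj'}\Gamma\Big\|\lesssim N^{-\gamma}.$$

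Since $\Gamma$ is continuous, $\sum_{j,j'\le i}D_{jj'}\Gamma\to\Gamma$ as $i\to\infty$. It remains to bound the omitted coefficients. By symmetry let $j>J$ and $j'\le j$, so that $\ell=w_j^{-4/\beta}>N$. Let $N_1$ be the power of two with $N_1\le\ell<2N_1$, and put $m=m_{N_1}(w_jw_{j'})$. We use Section 2 with $N_1$ in place of $N$.

On $W\times W'$ and for every $i$,

$$D_{jj'}\Gamma_m=\pm\mathrm E\big[f_W(X_i)Z_{[i-m,i+m]}(W')\big].$$

Average over $N_1/4<i\le3N_1/4$. By the Cauchy–Schwarz inequality, (10), Lemma 2.5 c) and $v\le N_1^{1/2-\beta/4}$,

$$|D_{jj'}\Gamma_m|\le\frac6{N_1}\mathrm E\big[T_{N_1}(W)M'_m\big]\le C(\log N_1)^C\Big(vv'\sqrt{m/N_1}+N_1^{-\gamma}\Big).$$

As $w_jw_{j'}\ge(2N_1)^{-\beta/2}$, Lemma 4.1 and (21) yield $\|D_{jj'}\Gamma\|\le C(\log\ell)^C\ell^{-\gamma}$. The numbers $\ell$ exceed $N$ and grow geometrically with $j$. Hence the sum over $j>J$ and $j'\le j$ is $\lesssim N^{-\gamma}$.

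We have proved $\mathrm E\max_n\|\Gamma^*_n-\Gamma\|\le C(\log N)^CN^{-\gamma}$, which contains a). By Markov's inequality, the maximum exceeds $(\log N)^{C+2}N^{-\gamma}$ with probability $O((\log N)^{-2})$. This is summable over the powers of two, and the Borel–Cantelli lemma gives b). ∎

The same tools apply to the estimator of [6].

**Theorem 4.3.** *Suppose* (S) *and* (P) *hold with $a>3$. Take $a_n=\lfloor N^{1/(a-1)}\rfloor$, where $N$ is the power of two with $N/2<n\le N$. Then*

$$\|\widehat\Gamma_n-\Gamma\|=O\Big((\log n)^Cn^{-\frac{a-2}{2a-2}}\Big)$$

*almost surely, and also in mean uniformly over $\mathcal P$.*

**Proof:** Write $m=a_n\le\sqrt N$. Choose $\beta<3$ with $\beta/2-1\ge\max\{\frac1{a-1},\frac{a-2}{2a-2}\}$. Then $N^{1-\beta/2}$ and $mN^{-\beta/4}$ are both at most $C\sqrt{m/N}$. Let $J$ now be the last level of width at least $N^{-\beta/4}$.

Let $\Theta$ be the largest number of $X_1,\dots,X_N$ in one dyadic interval of length $2^{-J}<N^{-\beta/4}$. Lemma 2.4 gives $\mathrm E\Theta\lesssim N^{1-\beta/4}$. On a product of two such intervals, $\widetilde\Gamma_{n,m}-\Gamma_m$ oscillates by at most $Cm(\Theta/N+2^{-J})$. Its average there is bounded by summing Lemma 3.2 over $j,j'\le J$. Therefore

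$$\mathrm E\max_n\|\widetilde\Gamma_{n,m}-\Gamma_m\|\lesssim\sqrt{m/N}.$$

Let $M_q^\circ$ be the supremum of $|\sum_{i\in I}(1_{\{X_i\le t\}}-F(t))|$ over $t$ and intervals $I\subset[1,N]$ of length at most $q$. The same decomposition and Lemma 2.5 c) give $\mathrm EM_q^\circ\lesssim\sqrt q+N^{1-\beta/4}$. Writing $\widehat F_I$ for the empirical distribution function of $(X_i)_{i\in I}$, we have

$$(\widehat\varphi_{k,n}-\widetilde\varphi_{k,n})(s,t)=\widehat F_n(t)\big(\widehat F_{[1,n-k]}-\widehat F_n\big)(s)+\widehat F_n(s)\big(\widehat F_{[k+1,n]}-\widehat F_n\big)(t).$$

Hence $\|\widehat\Gamma_n-\widetilde\Gamma_{n,m}\|\le C\frac mN(M_m^\circ+\frac mNM_N^\circ)$, which has expectation $\lesssim\sqrt{m/N}$.

Finally, Lemma 2.1 gives $\|\Gamma-\Gamma_m\|\lesssim m^{1-a/2}$. Both this and $\sqrt{m/N}$ are of order $N^{-(a-2)/(2a-2)}$. Conclude as in Theorem 4.2. ∎

## 5. Optimality of the exponents

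The examples below have uniform marginals on $[0,1]$ and $\mathrm{Cov}(X_0,X_k)\le(k+1)^{-a}/12$. After division by $B$ they belong to $\mathcal P$, and this only rescales the arguments of $\Gamma$. They are associated because they are nondecreasing functions of independent variables. Constants $c,c_0>0$ depend only on $a$.

We use Le Cam's two-point bound [13, Chapter 2]. Suppose two laws of the sample are within total variation distance $1/2$, and their functions $\Gamma$ are at distance $2d$. Then, under one of them, any given estimator has error at least $d$ with probability at least $1/4$. The Gaussian example in the next proof follows the classical approach to lower bounds for spectral densities; see Samarov [11].

**Theorem 5.1.** a) *Let $a>2$. For every $n\ge2$ and every estimator $\Gamma_n'$ based on $X_1,\dots,X_n$,*

$$\sup_{\mathcal P}\mathrm P\big(\|\Gamma'_n-\Gamma\|\ge cn^{-\gamma}\big)\ge1/4.$$

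b) *For $0<a\le2$ the same holds with $c$ in place of $cn^{-\gamma}$, even among sequences for which (1) converges uniformly.*

**Proof:** *The exponent $\frac{a-2}2$.* Let $U_i$ be independent and uniform on $[0,1]$. Independently, let $\xi_i$ be the stationary chain on $\{0,1\}$ that at each step is resampled by a fair coin with probability $1/H$, and otherwise stays unchanged. This chain is stochastically monotone, so each finite stretch of it is a nondecreasing function of independent uniform variables. For $w\le1/2$ put

$$X_i=\begin{cases}U_i/2+w\xi_i,&U_i\le2w,\\ U_i,&U_i>2w.\end{cases}\tag{22}$$

This variable is uniform, and nondecreasing in $U_i$ and $\xi_i$. Given the chain, its mean is $2w^2\xi_i$ plus a constant, and it is at most $w$ with probability $2w(1-\xi_i)$. So, for $k\ge1$,

$$\mathrm{Cov}(X_0,X_k)=w^4(1-1/H)^k,\qquad\varphi_k(w,w)=w^2(1-1/H)^k.$$

Also $\|\varphi_k\|\le(1-1/H)^k$, so (1) converges uniformly.

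Take $w^4=c_0n^{-a}$, and compare $H=4n$ with $H=8n$. For small $c_0$ both sequences satisfy the covariance condition. In both, with probability at least $3/4$ there is no resampling at times $2,\dots,n$, and conditionally on this the two samples have the same law. Their total variation distance is thus at most $1/4$. The values of $\Gamma(w,w)$ differ by $8nw^2=8\sqrt{c_0}\,n^{1-a/2}$. This proves b) and the lower bound $cn^{-(a-2)/2}$.

*The exponent $\frac{a-1}{2a-1}$.* Let $m=\lceil n^{1/(2a-1)}\rceil\ge2$ and $\theta=m^{-a}/12$. With independent standard normal variables $e_i,e_i'$ and their distribution function $\Phi$, put

$$X_i=\Phi\Big(\sqrt{1-\theta}\,e_i+\sqrt{\theta/m}\sum_{l=1}^me'_{i+l}\Big).$$

The Gaussian correlations are $r_k=\theta(1-k/m)_+$ for $k\ge1$, and $\mathrm{Cov}(X_0,X_k)\le r_k$. Since $\varphi_k(\frac12,\frac12)=\arcsin(r_k)/(2\pi)$, the value $\Gamma(\frac12,\frac12)$ exceeds that of an independent sequence by at least $\theta(m-1)/(2\pi)\ge cn^{-(a-1)/(2a-1)}$.

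Let $1+\mu_i$ be the eigenvalues of the $n\times n$ Gaussian covariance matrix. Then $\sum\mu_i^2\le2nm\theta^2\le1/72$. The Kullback–Leibler divergence from the independent sample is $\frac12\sum(\mu_i-\log(1+\mu_i))\le1/144$. By Pinsker's inequality the total variation distance is below $1/2$, which completes the proof of a). ∎

The last result shows that no nonrandom choice of $a_n$ improves the exponent in Theorem 4.3. Since $\frac{a-2}{2a-2}<\gamma$, the estimator (2) with such a choice is never minimax optimal.

**Theorem 5.2.** *Let $a>2$. For every $n\ge2$ and every nonrandom integer $1\le a_n<n$,*

$$\sup_{\mathcal P}\mathrm E\|\widehat\Gamma_n-\Gamma\|\ge cn^{-\frac{a-2}{2a-2}}.$$

**Proof:** Write $m=a_n$. From (2),

$$\mathrm E\widehat\Gamma_n(s,s)=\Gamma_m(s,s)-(2m+1)\mathrm{Var}\,\widehat F_n(s).\tag{23}$$

For the sequence (22) with $H=4m$ and $w^4=c_0m^{-a}$, the bias at $(w,w)$ therefore has modulus at least $2w^2\sum_{k>m}(1-1/H)^k\ge cm^{1-a/2}$.

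Now take independent uniform variables and $s=1/2$. If $2m+1>n/2$, the bias in (23) exceeds $1/8$ in modulus. Otherwise, view the error $Y=(\widehat\Gamma_n-\Gamma)(s,s)$ as a multilinear polynomial of degree two in the independent signs $e_i=2\cdot1_{\{X_i\le s\}}-1$. For $1\le k\le m$, the coefficient of $e_ie_{i+k}$ is

$$\frac1{2(n-k)}-\frac{2m+1}{2n^2}\ge\frac1{4n}.$$

By orthogonality, $\mathrm EY^2\ge cm/n$. Bonami's inequality $\mathrm EY^4\le81(\mathrm EY^2)^2$ [9, Chapter 9] and Hölder's inequality give $\mathrm E|Y|\ge c\sqrt{m/n}$.

In all cases the worst-case risk is at least $c\max\{m^{1-a/2},\sqrt{m/n}\}\ge cn^{-(a-2)/(2a-2)}$. ∎
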